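# A Short Proof of the Poly-logarithmic Approximation for Non-Uniform Buy-at-Bulk Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

In non-uniform buy-at-bulk network design, demands between $h$ pairs of nodes are routed in an undirected graph, and every node and edge charges its own monotone sub-additive function of the flow it carries. Chekuri, Hajiaghayi, Kortsarz and Salavatipour proved that the problem has a polynomial time $O(\log^4 h)$-approximation. We give a short proof of their theorem, with ratio $O(\log^2 h)$, for arbitrary rational demands and cost functions that can be evaluated in polynomial time. The proof rounds the natural linear program with two textbook greedy procedures, one for hitting sets and one for spanners. In a separate part we simplify the proof of the recent $O(\log h)$ ratio of Gholami and Hajiaghayi, replacing their packet-merging argument by a halving rule.

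## 1 Introduction

A network design problem asks for the cheapest infrastructure that meets given communication requirements. In buy-at-bulk problems the unit price of capacity falls as more of it is bought. It then pays to gather traffic on shared routes, even at the expense of detours.

Formally, the input is an undirected graph on $n$ nodes and $h\ge 2$ pairs $s_1t_1,\ldots,s_ht_h$, whose members are called *terminals*. Pair $i$ has a rational demand $\delta(i)\ge 0$. Node $v$ has a monotone function $f_v:\mathbb{R}^+\to\mathbb{R}^+$ with $f_v(a+b)\le f_v(a)+f_v(b)$, which we can evaluate in polynomial time. A solution sends $\delta(i)$ units of flow from $s_i$ to $t_i$ for every $i$. Its value is $\sum_v f_v(q_v)$, where the *load* $q_v$ is the total flow that visits $v$. We write OPT for the optimum value.

The problem is *non-uniform* because the functions of different nodes are unrelated. Edge costs are a special case, obtained by subdividing the edges. Following [8], we call this node-weighted multi-commodity problem NMC.

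The main theorem of Chekuri, Hajiaghayi, Kortsarz and Salavatipour [8] is an $O(\log^4 h)$-approximation for NMC. We prove it in a stronger form.

**Theorem 1.1** *NMC has a deterministic polynomial time $O(\log^2 h)$-approximation algorithm, which routes every pair on a single path.*

After solving a linear program, the algorithm computes one greedy hitting set and one greedy spanner at each of $O(\log h)$ cost scales. The proof is complete at the end of Section 3. It takes only linear programming and flow decomposition for granted.

Gholami and Hajiaghayi [11] recently obtained the ratio $O(\log h)$. As a supplement we simplify the proof of that bound too.

**Theorem 1.2 ([11])** *NMC has a deterministic polynomial time $O(\log h)$-approximation algorithm.*

Our contribution lies in the proofs, and we claim no improvement on the best known ratio.

### 1.1 Related Work

Charikar and Karagiozova [7] gave the first non-trivial ratio for the multi-commodity problem with non-uniform edge costs. The first poly-logarithmic ratio is that of [8]. Its proof bounds a single-sink integrality gap using spiders, derives good junction trees from a hierarchical decomposition, finds such trees by rounding a density LP, and iterates greedily. Kortsarz and Nutov [15] refined this approach for polynomially bounded demands. Chekuri and Jain [9] rounded the natural LP for edge costs by means of hop-constrained oblivious routing. On the negative side, NMC contains set cover [14], so Theorem 1.2 is optimal up to a constant unless P = NP.

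| Source | Ratio | Restriction | Main tools |
|---|---|---|---|
| [8] | $O(\log^4 h)$ | none | spiders, junction trees, density LP |
| [15] | $O(\log^3 n)$ | polynomial demands | junction trees |
| [9] | $O(\log D\log^3 n\log h)$ | edge costs | hop-constrained oblivious routing |
| [11] | $O(\log h)$ | none | packing, set cover, contraction, ball growing, packet merging |
| Theorem 1.1 | $O(\log^2 h)$ | none | greedy hitting set, greedy spanner |

Table 1: Poly-logarithmic ratios. Here $D$ is the sum of the demands, taken to be integers.

The closest work is [11], and the outline of our rounding appears there. That paper keeps the short half of each flow, marks path prefixes at geometric cost scales, and gives each pair a sequence of centers that climbs the scales and descends again. It also remarks that routing the scales separately multiplies the stretch by their number. To avoid this loss it proves a new spanner theorem, using length buckets, cluster contraction, ball growing and packet merging (see [11, Section 1.3]).

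For Theorem 1.1 we accept the loss, and the greedy spanner of Althöfer et al. [1] replaces all four devices. We also dispense with the packing of centers and the covering of their overlaps. A suitably weighted hitting set bounds the number of our hubs and their cost at once (Lemma 3.2). For Theorem 1.2 we follow [11] more closely, and the new ingredient is the halving rule in Lemma 4.2.

Several of the underlying ideas are older. Discarding long paths is the filtering of Lin and Vitter [16]. Girth arguments at each scale were used for online Steiner forest by Awerbuch, Azar and Bartal [4], and for online buy-at-bulk by Gupta et al. [12]. Covering problems on balls around terminals were used for online node-weighted Steiner forest in [13, 6].

**Organization:** Section 2 sets up the linear program and sketches the argument. Section 3 proves Theorem 1.1, and Section 4 proves Theorem 1.2. Section 5 lists open questions.

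## 2 Preliminaries

Logarithms are in base 2, and $K=\lceil\log 4h\rceil$. For a function on nodes, such as $c$, we write $c(X)$ for its sum over a set or path $X$.

We assume that every pair is connected in the graph. After dropping zero demands and changing the unit of flow, the demands are positive integers with sum $D$. We also take $f_v(0)=0$. Resetting these values preserves monotonicity and sub-additivity, and restoring them adds at most $\sum_v f_v(0)\le\mathrm{OPT}$ to any solution.

**The two-cost formulation:** We use the standard reduction of [3, 17, 8]. Replace each node $v$ by copies $v_b$, for $b=1,2,4,\ldots,2^{\lceil\log D\rceil}$, with *cost* $c(v_b)=f_v(b)$ and *length* $\ell(v_b)=f_v(b)/b$. Copies of adjacent nodes are adjacent. For each of the $2h$ terminals add a new node of zero cost and length, adjacent to all copies of that terminal. From now on $s_i$ and $t_i$ denote these new nodes.

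Call the resulting graph $G=(V,E)$. The value of a set $V'\subseteq V$ containing the terminals is
$$c(V')+\sum_i\delta(i)\,\ell_{V'}(s_i,t_i), \tag{1}$$
where $\ell_{V'}(s_i,t_i)$ is the least length of an $s_i$–$t_i$ path in $G[V']$.

**A linear programming relaxation:** Let $\mathcal P_i$ be the set of $s_i$–$t_i$ paths in $G$. Let $\mathrm{OPT}_{LP}$ be the optimum of
$$\min\ \sum_{v}c(v)x(v)+\sum_i\delta(i)\sum_{p\in\mathcal P_i}\ell(p)g(p)$$
$$\text{subject to}\quad \sum_{p\in\mathcal P_i}g(p)=1,\qquad \sum_{p\in\mathcal P_i:\,v\in p}g(p)\le x(v)\quad\text{for all } i,v,\qquad x,g\ge0 .$$
Written with edge flows, the program has polynomial size. Flow decomposition then gives, in polynomial time, an optimal solution $(x,g)$ supported on polynomially many paths.

**Lemma 2.1** *A set $V'$ yields a single-path solution of NMC whose value is at most (1). Moreover, $\mathrm{OPT}_{LP}\le4\,\mathrm{OPT}$.*

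**Proof.** Route each pair on a shortest path in $G[V']$. A copy $v_b$ with load $q>0$ contributes $f_v(b)(1+q/b)\ge\lceil q/b\rceil f_v(b)\ge f_v(q)$ to (1). Project the paths to the original graph and remove cycles. The load of $v$ is at most the total load of its copies, so the first claim follows from sub-additivity and monotonicity.

For the second claim take any solution of NMC, which we may assume uses simple paths. If $v$ has load $q>0$, send its traffic through the copy $v_b$ with the least $b\ge q$, and set $x(v_b)=\min\{1,q\}$. Set $x=1$ on terminals and $x=0$ elsewhere, and divide the flow of pair $i$ by $\delta(i)\ge1$. This is feasible for the LP, and $v$ contributes $f_v(b)(\min\{1,q\}+q/b)$.

If $q\ge1$, then $b<2q$ and the contribution is at most $2f_v(b)\le4f_v(q)$. If $q<1$, it equals $2qf_v(1)\le2q\lceil1/q\rceil f_v(q)\le4f_v(q)$. □

**Short paths:** Put
$$y=2x,\qquad B=\sum_v c(v)y(v),\qquad L_i=2\sum_{p\in\mathcal P_i}\ell(p)g(p).$$
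By Lemma 2.1,
$$B+\sum_i\delta(i)L_i=2\,\mathrm{OPT}_{LP}\le8\,\mathrm{OPT}. \tag{2}$$

Call $p\in\mathcal P_i$ *short* if $g(p)>0$ and $\ell(p)\le L_i$. By Markov's inequality the short paths carry at least half of the flow of pair $i$. So if $P_i$ is a short path drawn with probability proportional to $g$, then
$$\Pr[v\in P_i]\le y(v)\quad\text{for all } v. \tag{3}$$
Let $Q_i$ be a short path of pair $i$ of least cost. Then $c(Q_i)\le\mathbf E[c(P_i)]\le B$.

We will bound $c(V')$ by a multiple of $B$ and, separately, each $\ell_{V'}(s_i,t_i)$ by a multiple of $L_i$. If $B=0$, the union of the $Q_i$ meets all these bounds. Otherwise we keep $(x,g)$ fixed and rescale the costs so that
$$B=h .$$
Let $k_i$ be the least integer $k\ge0$ with $c(Q_i)<2^{k+1}$. Then $k_i\le\log h$. For $1\le j\le k_i$, every short path of pair $i$ costs at least $2^j$.

We also need the standard analysis of the greedy hitting set algorithm [10].

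**Lemma 2.2** *Let $R_1,\ldots,R_m\subseteq V$, and let $w,z:V\to\mathbb R^+$ satisfy $z(R_a)\ge1$ for every $a$. In polynomial time we can find a set $H$ of at most $m$ nodes that meets every $R_a$ and has $w(H)\le(1+\ln m)Z$, where $Z=\sum_v w(v)z(v)$.*

**Proof.** Suppose $m'\ge1$ sets are not yet met, and $v$ lies in $n(v)$ of them. Since $\sum_v z(v)n(v)\ge m'$, some $v$ with $n(v)>0$ has $w(v)/n(v)\le Z/m'$. Add it to $H$, split its weight equally among those $n(v)$ sets, and repeat. The shares sum to at most $Z(1/m+\cdots+1/2+1)$. □

### 2.1 Overview of Algorithmic Ideas

Buying every $Q_i$ could cost $hB$. A walk of cost about $2^j$ is affordable only if we buy roughly $B/2^j$ such walks. We therefore choose about that many *hubs* at level $j$, so that each terminal can reach either a hub or its partner at cost $O(2^j)$.

Pair $i$ plans to travel from $s_i$ through hubs of increasing level, cross over along $Q_i$, and descend through hubs to $t_i$. There are too many such steps to buy them all. However, the steps of level $j$ form a graph on few hubs, so a sparse spanner of that graph is affordable. We build the spanner in order of increasing $L_i$, so that no pair relies on walks bought for a pair with a larger $L_i$.

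## 3 The Node-Weighted Multi-Commodity Problem

Theorem 1.1 will follow from this rounding statement.

**Lemma 3.1** *In polynomial time we can find $V'$ with $c(V')\le13K^2B$ and $\ell_{V'}(s_i,t_i)\le12K^2L_i$ for every $i$.*

### 3.1 Choosing the hubs

Let $u$ be a terminal of pair $i$, and read the short paths of the pair starting from $u$. A *$j$-arm* of $u$ is an initial segment of such a path whose nodes, apart from the last, have total cost less than $2^j$. An arm has length at most $L_i$. Let $R(u,j)$ be the set of last nodes of the $j$-arms of $u$.

**Lemma 3.2** *For each $j\ge0$ we can find a set $H_j$ of at most $2h$ nodes that meets $R(u,j)$ for every terminal $u$ of every pair with $k_i\ge j$, and satisfies*
$$c(H_j)\le KB\qquad\text{and}\qquad 2^j|H_j|\le KB .$$

**Proof.** Let $H_0$ be the set of terminals, which has cost zero and size $2h=2B\le KB$. If no pair has $k_i\ge j$, let $H_j=\emptyset$.

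Now let $u$ belong to pair $i$, with $1\le j\le k_i$. Follow a short path from $u$ up to and including the node at which the accumulated cost first reaches $2^j$. All nodes visited lie in $R(u,j)$, and their truncated costs $\min\{c(v),2^j\}$ sum to at least $2^j$. Averaging over $P_i$ and using (3) gives
$$\sum_{v\in R(u,j)}y(v)\min\{c(v),2^j\}\ \ge\ 2^j. \tag{4}$$

We can therefore apply Lemma 2.2 to these at most $2h$ sets with
$$z(v)=\frac{y(v)\min\{c(v),2^j\}}{2^j},\qquad w(v)=\max\{c(v),2^j\}.$$
Here $w(v)z(v)=c(v)y(v)$, so $Z=B$. The resulting set has $w(H_j)\le(1+\ln2h)B\le KB$, which implies both bounds. □

The nodes of the sets $H_j$ are the *hubs*. For a terminal $u$ of pair $i$ and $0\le j\le k_i$, fix a $j$-arm from $u$ to a hub $\pi_j(u)\in H_j$, taking $\pi_0(u)=u$.

### 3.2 Connecting the hubs

The *tour* of pair $i$, with $k=k_i$, is the sequence
$$s_i=\pi_0(s_i),\ \pi_1(s_i),\ \ldots,\ \pi_k(s_i),\ \pi_k(t_i),\ \ldots,\ \pi_1(t_i),\ \pi_0(t_i)=t_i .$$
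Two consecutive entries form a *step*, so a tour has $2k+1\le2K$ steps. Each step has a level and a walk in $G$.

- The step between $\pi_j(u)$ and $\pi_{j+1}(u)$ has level $j$. Its walk consists of the two arms, joined at $u$.
- The *middle step*, between $\pi_k(s_i)$ and $\pi_k(t_i)$, has level $k$. Its walk consists of the two arms, joined by $Q_i$.

In both cases a step of level $j$ has its ends in $H_j\cup H_{j+1}$, and its walk has length at most $3L_i$. The non-hub nodes of the walk cost at most $4\cdot2^j$, where for the middle step we use $c(Q_i)<2^{k+1}$.

> **Algorithm HubSpanner for NMC:**
>
> 1. Let $V'$ be the set of all hubs. For $0\le j\le\log h$, let $F_j$ be the graph on $H_j\cup H_{j+1}$ with no edges.
> 2. Take the pairs in order of non-decreasing $L_i$, and examine the steps of each tour in turn. If a step has level $j$ and its ends are not joined in $F_j$ by a path of at most $2K$ edges, add the step to $F_j$ as an edge and add its walk to $V'$.
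> 3. Return $V'$.

A step whose ends coincide is never added. The next claim is the usual girth bound for the greedy spanner [1].

**Claim 3.3** *$F_j$ has at most $2(|H_j|+|H_{j+1}|)$ edges.*

**Proof.** $F_j$ has no cycle with at most $2K$ edges, since the last edge of such a cycle would not have been added. Repeatedly delete a node of degree at most two. If this removes all nodes, the claim follows.

Otherwise a subgraph of minimum degree at least three remains. From any of its nodes there are at least $3\cdot2^{K-1}>4h$ non-backtracking walks with $K$ edges. As $F_j$ has at most $4h$ nodes, two of these walks end at the same node. Their union contains a cycle with at most $2K$ edges, a contradiction. □

**Proof of Lemma 3.1.** By Claim 3.3 and Lemma 3.2, $F_j$ has at most $3KB/2^j$ edges. The non-hub nodes of their walks therefore cost at most $12KB$, and $H_j$ costs at most $KB$. There are at most $K$ levels, so $c(V')\le13K^2B$.

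Consider the moment just after pair $i$ is processed. The ends of each of its at most $2K$ steps are joined by at most $2K$ edges of some $F_j$. Every edge present at that moment comes from a pair $i'$ with $L_{i'}\le L_i$, so it stands for a walk in $G[V']$ of length at most $3L_i$. Concatenating these walks gives $\ell_{V'}(s_i,t_i)\le2K\cdot2K\cdot3L_i$.

There are polynomially many short paths, arms and steps, so the construction takes polynomial time. □

### 3.3 Proof of Theorem 1.1

Solve the LP and apply Lemma 3.1. By (2), in the original unit of cost, the value (1) of $V'$ is at most
$$13K^2\Big(B+\sum_i\delta(i)L_i\Big)\le104K^2\cdot\mathrm{OPT}.$$
Lemma 2.1 turns $V'$ into a single-path solution of NMC of no greater value. □

## 4 A Logarithmic Approximation Algorithm for NMC

We now prove Theorem 1.2 by saving one factor $K$ in the cost and one in the length. The choice of hubs in Section 4.1 and the contraction scheme in Section 4.3 are those of [11]. Lemma 4.2 grows balls as in [5, 11], but routes inside a ball by a simpler rule.

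### 4.1 An improved hub lemma

**Lemma 4.1** *We can find a set $S\subseteq V$ with $c(S)=O(KB)$, and sets $H_j$ of terminals with $2^j|H_j|\le2B$, such that the following holds. For each terminal $u$ of pair $i$ and each $0\le j\le k_i$, there is a walk from $u$ to some $\pi_j(u)\in H_j$ that has length at most $2L_i$ and costs at most $2^{j+1}$ outside $S$. Moreover $\pi_0(u)=u$.*

**Proof.** Let $H_0$ be the set of terminals. For each $j\ge1$, scan the terminals of the pairs with $k_i\ge j$ in order of non-decreasing $L_i$. On reaching $u$, let $U$ be the union of the sets $R(u',j)$ over the terminals $u'$ already in $H_j$.

If $y(R(u,j)\cap U)<1/2$, put $u$ in $H_j$ and set $\pi_j(u)=u$. By (4), the nodes of $R(u,j)\setminus U$ then contribute at least $2^{j-1}$ to $B=\sum_v c(v)y(v)$. These sets are disjoint for different members of $H_j$, so $2^j|H_j|\le2B$.

Otherwise record the set $R(u,j)\cap U$. At most $2hK$ sets are recorded over all levels. Lemma 2.2, with $w=c$ and $z=2y$, gives a set $S$ of cost $O(KB)$ that meets them all. A node of $S$ in the set recorded for $u$ and $j$ ends a $j$-arm of $u$ and a $j$-arm of an earlier $u'\in H_j$. Join these two arms and set $\pi_j(u)=u'$. □

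Define tours, steps and levels as in Section 3.2, using the new hubs. We now regard a member of $H_j$ as a *point* of *weight* $2^j$, and points of different levels as distinct. The total weight is $W\le2KB=2Kh$. A step of level $j$ has *price* $2^j$, which is at most the weight of either end.

Cut each tour just after its middle step. This gives two *chains*, along each of which the prices are monotone. A *link* is a segment of a chain with at least one step. We view it as an edge joining its two ends, and its price is the largest price of its steps.

A link of pair $i$ with price $\lambda$ is realized by the walks of Lemma 4.1 for its two ends, together with $Q_i$ if it contains the middle step. Its ends have weight at most $2\lambda$, so
$$\text{the resulting walk has length at most }5L_i\text{ and costs at most }10\lambda\text{ outside }S. \tag{5}$$

### 4.2 A routing lemma for equal lengths

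**Lemma 4.2** *Let a multigraph be the union of a given family of walks, each with at least one edge, and let its edges have prices in $\{1,2,4,\ldots\}$. Call each subwalk with at least one edge a link, priced at its most expensive edge. Let $a(v)$ be the largest price of an edge at $v$, and let $A=\sum_v a(v)$. In polynomial time we can select links of total price at most $4A$ so that the ends of every walk in the family are joined by at most $6\log A+4$ selected links.*

**Proof.** Pick a node $r$ on some walk. Let $d(v)$ be the least number of links leading from $v$ to $r$, and let $N_\rho=\{v:d(v)\le\rho\}$. Take the least $\rho\ge0$ with $a(N_{\rho+1})\le2a(N_\rho)$. Then $2^\rho\le a(N_\rho)\le A$.

Every $v\in N_{\rho+1}$ sends a token towards $r$ along $d(v)$ links $e_0,e_1,\ldots$, one edge at a time. The token obeys the following **halving rule**.

> Before crossing an edge of $e_m$, stop for good if the current node $v'$ has $a(v')>a(v)/2^m$.

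Select the traversed part of each $e_m$, if it has an edge. This part is a link of price at most $a(v)/2^m$, because each of its edges leaves a node that passed the test. So the token of $v$ spends at most $2a(v)$, and all tokens together spend at most $2a(N_{\rho+1})\le4a(N_\rho)$.

We claim that each $v\in N_{\rho+1}$ is joined to $r$ by at most
$$\phi(v)=2d(v)+\log\frac{A}{a(v)}$$
selected links, and prove this by induction on $\phi(v)$. If the token completes its route, it uses $d(v)\le\phi(v)$ links.

Suppose instead that it stops at $v'$ on $e_m$, having used at most $m+1$ links. The rest of $e_m$ is a link, so $d(v')\le d(v)-m$ and $v'\in N_{\rho+1}$. Since prices are powers of two, $a(v')\ge a(v)/2^{m-1}$. Hence
$$\phi(v')\le\phi(v)-2m+(m-1)=\phi(v)-(m+1),$$
and the induction hypothesis for $v'$ proves the claim.

Every walk that meets $N_\rho$ lies inside $N_{\rho+1}$, where $\phi\le3\log A+2$. Its ends are therefore joined through $r$ as required. Remove these walks and repeat with the remaining ones, keeping $a$ and $A$ unchanged. No remaining walk meets $N_\rho$, so the sets $N_\rho$ of different rounds are disjoint. The total price is thus at most $4A$. □

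### 4.3 Proof of Theorem 1.2

Let $\Lambda_i$ be $L_i$ rounded up to an integer power of 5, with $\Lambda_i=0$ if $L_i=0$. Give the links of pair $i$ the *nominal length* $\Lambda_i$.

We maintain a partition of the points into clusters, initially singletons. The weight of a cluster is the largest weight of its points, and $\Phi$ is the sum of the cluster weights. Initially $\Phi=W$.

There is one phase for each distinct value $\Lambda$ of the $\Lambda_i$, in increasing order. The invariant is that, when phase $\Lambda$ starts, any two points of a cluster are joined by selected links of total nominal length at most $\Lambda$. A phase has two parts.

**Routing:** Take the chains of the pairs with $\Lambda_i=\Lambda$. Contract the clusters, delete the steps that become loops, and discard chains with no step left. Apply Lemma 4.2 to the resulting walks, and write $A_\Lambda$ for its parameter $A$. For each cluster $X$ on these walks, $a(X)$ is at most the weight of $X$. Hence $A_\Lambda\le W$.

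For each link chosen by the lemma, select the link of the original chain with the same first and last step. It has the same price, because prices are monotone along a chain. The ends of each chain of this phase are now joined by $O(\log W)=O(K)$ links and passages through clusters. By the invariant, their total nominal length is $O(K\Lambda)$.

**Merging:** For each cluster $X$ on the contracted walks, choose a step of price $a(X)$ from $X$ to another cluster $X^+$. The graph with edges $XX^+$ has no loops and at most one cycle in each component, so we can colour it properly with three colours. Take a colour class whose values $a(X)$ sum to at least $A_\Lambda/3$. For each $X$ in the class, select its step and merge $X$ into $X^+$.

No such $X^+$ is in the class, so the merged groups are stars. Two points of a new cluster are joined through at most three old clusters and two steps. This route has nominal length at most $5\Lambda$, so the invariant holds for the next phase.

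Each merge lowers $\Phi$ by the smaller of the two cluster weights. That amount is at least $a(X)$, since both clusters contain an end of the chosen step. So the phase lowers $\Phi$ by at least $A_\Lambda/3$, and $\sum_\Lambda A_\Lambda\le3W$. The links selected in a phase have total price at most $4A_\Lambda+A_\Lambda$, which sums to at most $15W$ over all phases.

Let $V'$ consist of the terminals, $S$, and the walks of all selected links. By (5),
$$c(V')\le c(S)+150W=O(KB)\qquad\text{and}\qquad\ell_{V'}(s_i,t_i)=O(KL_i)\ \text{ for all } i.$$
There are at most $h$ phases, each taking polynomial time. The theorem follows from (2) and Lemma 2.1. □

## 5 Discussion and Future Work

Both algorithms are analyzed against the LP optimum and bound the length of every pair individually. Once the LP is solved, neither looks at the demands again, which is why large demands need no separate treatment.

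In Section 3, unequal lengths are handled just by sorting the pairs. It would be interesting to reach $O(\log h)$ with a similar one-pass rule, without phases or contraction. For edge costs alone, a gap also remains between the ratio $O(\log h)$ and the $\Omega(\log^{1/2-\epsilon}n)$ hardness of Andrews [2], which assumes $\mathrm{NP}\not\subseteq\mathrm{ZPTIME}(n^{\mathrm{polylog}\,n})$.

## References

[1] I. Althöfer, G. Das, D. Dobkin, D. Joseph and J. Soares. On sparse spanners of weighted graphs. *Discrete Comput. Geom.*, 9:81–100, 1993.

[2] M. Andrews. Hardness of buy-at-bulk network design. *Proc. of IEEE FOCS*, 115–124, 2004.

[3] M. Andrews and L. Zhang. The access network design problem. *Proc. of IEEE FOCS*, 1998.

[4] B. Awerbuch, Y. Azar and Y. Bartal. On-line generalized Steiner problem. *Theoret. Comput. Sci.*, 324:313–324, 2004.

[5] B. Awerbuch and D. Peleg. Sparse partitions. *Proc. of IEEE FOCS*, 503–513, 1990.

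[6] S. Borst, M. Eliáš and M. Venzin. Stronger adversaries grow cheaper forests: online node-weighted Steiner problems. arXiv:2410.18542, 2024.

[7] M. Charikar and A. Karagiozova. On non-uniform multicommodity buy-at-bulk network design. *Proc. of ACM STOC*, 176–182, 2005.

[8] C. Chekuri, M. T. Hajiaghayi, G. Kortsarz and M. R. Salavatipour. Approximation algorithms for nonuniform buy-at-bulk network design. *SIAM J. Comput.*, 39(5):1772–1798, 2010.

[9] C. Chekuri and R. Jain. Approximation algorithms for hop constrained and buy-at-bulk network design via hop constrained oblivious routing. arXiv:2404.16725, 2024.

[10] V. Chvátal. A greedy heuristic for the set-covering problem. *Math. Oper. Res.*, 4(3):233–235, 1979.

[11] I. Gholami and M. T. Hajiaghayi. Nonuniform buy-at-bulk network design: tight approximation and LP integrality gap. arXiv:2611.06894, 2026.

[12] A. Gupta, R. Ravi, K. Talwar and S. W. Umboh. LAST but not least: online spanners for buy-at-bulk. arXiv:1611.00052, 2016.

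[13] M. T. Hajiaghayi, V. Liaghat and D. Panigrahi. Online node-weighted Steiner forest and extensions via disk paintings. *SIAM J. Comput.*, 46(3):911–935, 2017.

[14] P. Klein and R. Ravi. A nearly best-possible approximation algorithm for node-weighted Steiner trees. *J. Algorithms*, 19(1):104–115, 1995.

[15] G. Kortsarz and Z. Nutov. Approximating some network design problems with node costs. *Theoret. Comput. Sci.*, 412(35):4482–4492, 2011.

[16] J.-H. Lin and J. S. Vitter. ε-approximations with minimum packing constraint violation. *Proc. of ACM STOC*, 771–782, 1992.

[17] A. Meyerson, K. Munagala and S. Plotkin. Cost-distance: two metric network design. *SIAM J. Comput.*, 38(4):1648–1659, 2008.
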